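# A single induction for Oishi's stopping theorem on parameter-dependent linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of Oishi's theorem on the gradient-based randomized algorithm for parameter-dependent linear matrix inequalities. For independent, identically distributed samples, the theorem makes three assertions: (i) the number of iterations has an explicit bound; (ii) termination without output excludes a ball of solutions of prescribed radius from a prescribed search region; (iii) the probability of returning a point that is not a probabilistic solution is at most a prescribed number. All three are obtained, with the original constants, from one induction on the number of updates still allowed. No convergence theorem is cited. Two examples show how tight the estimates in the induction are.

**Keywords:** randomized algorithms, parameter-dependent linear matrix inequalities, stopping rules, backward induction.

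## 1. Introduction

Robust control design often leads to a linear matrix inequality (LMI) that must hold for infinitely many values of a parameter. Polyak and Tempo [10] and Calafiore and Polyak [4] treated such an inequality by drawing parameter values at random and taking a subgradient step after each violation. Oishi [8] equipped this algorithm with a stopping rule. His main result, Theorem 12 of [8], bounds the number of iterations and says what may be concluded from each of the two ways of stopping.

The proof in [8] follows the algorithm forward from its start. For termination without output, it imports a descent inequality from [10, 4], shows that the candidate enters the solution set, and argues that no update is possible afterwards. For termination with output, it attaches two events to each candidate, estimates a conditional probability, and takes a union bound. Both the candidate and the time at which its test begins are random, so this estimate tacitly relies on the distribution of the samples after a random time. The later proofs for sequential validation by Alamo *et al.* [1, Property 1] and Chamanbaz *et al.* [5, Appendix A] follow the same pattern.

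The contribution of this paper is to replace these arguments by one backward induction. After its first update, the algorithm is an algorithm of the same kind with one update fewer available. It is therefore enough to examine the first candidate, which is a fixed point tested on the first samples. The events attached to later candidates disappear, and independence is used only at fixed indices. The argument about entering the solution set also disappears: the base case needs only that a squared distance is nonnegative. The descent inequality is derived in place, in two displayed lines.

The earlier proof is already short, and the gain lies in the steps removed rather than in a new estimate. The descent inequality and the idea behind it come from [9, 10, 4]; see also Bauschke *et al.* [3, Lemma 1]. Counting corrections by a squared distance is familiar from the perceptron convergence theorem [7]. The test of a fixed candidate is that of [6, 11], and Angluin [2] used tests of growing length with summable error probabilities in learning theory. The backward induction is the usual first-step analysis of Markov chains and dynamic programming.

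Section 2 fixes the problem and Section 3 the update. Section 4 states the theorem, whose proof occupies Appendix A. Section 5 gives the examples, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $B(z,r)$ for the open ball with center $z$ and radius $r$. For a symmetric matrix $A$, the largest eigenvalue is $\overline\lambda[A]$, and $A\prec O$ means $\overline\lambda[A]<0$. Rounding up and down to an integer are written $\lceil\cdot\rceil$ and $\lfloor\cdot\rfloor$.

## 2. Problem

Let $P$ be a probability measure on a set $\Theta\subseteq\mathbb R^p$, and let $V_0,\dots,V_n$ be measurable functions on $\Theta$ whose values are symmetric matrices. For $x\in\mathbb R^n$, put

$$V(x,\theta)=V_0(\theta)+\sum_{i=1}^n x_iV_i(\theta),\qquad f(x,\theta)=\overline\lambda[V(x,\theta)].$$

The function $f$ is convex in $x$, being the maximum of the affine functions $v^{\mathrm T}V(x,\theta)v$ over unit vectors $v$.

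**Problem 1.** Find a point of the solution set $S=\{x\in\mathbb R^n: V(x,\theta)\prec O\text{ for all }\theta\in\Theta\}$. □

Given $0<\epsilon<1$, a point $x$ is a *probabilistic solution* if

$$P\{\theta\in\Theta: V(x,\theta)\prec O\}>1-\epsilon.$$

Any other point is called *bad*. We say that $\theta$ *rejects* $x$ if $f(x,\theta)\ge0$.

## 3. Gradient-based update

Fix $r>0$. Suppose that $\theta$ rejects $x$. Put $\lambda=f(x,\theta)\ge0$ and choose a subgradient $d$ of $f(\cdot,\theta)$ at $x$, that is, a vector satisfying

$$f(y,\theta)\ge\lambda+d^{\mathrm T}(y-x)\quad\text{for all }y\in\mathbb R^n.\tag{1}$$

The updated candidate is

$$x^+=x-tu,\qquad u=\frac{d}{\|d\|},\qquad t=\frac{\lambda}{\|d\|}+r.\tag{2}$$

The case $d=0$ is left undefined in [8]. We set $x^+=x$ in that case, which by (1) can occur only when $S$ is empty.

The subgradient may be selected by any measurable rule, and the rule may depend on the samples already drawn. Measurability, here and in Section 2, serves only to make the probabilities below meaningful.

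## 4. Stopping rule

Choose $x^{(0)}\in\mathbb R^n$, $R>r$, and $0<\delta<1$. Define $O_R=B(x^{(0)},R)$ and the positive integers

$$\overline\ell=\left\lceil\frac{R^2}{r^2}\right\rceil-1,\qquad
\kappa(\ell)=\left\lceil\left(\ln\frac{\pi^2(\ell+1)^2}{6\delta}\right)\Big/\ln\frac1{1-\epsilon}\right\rceil\quad(\ell=0,1,\dots).$$

The samples $\theta^{(0)},\theta^{(1)},\dots$ are independent with distribution $P$, and $P^\infty$ denotes their joint distribution. The following is Algorithm 11 of [8].

**Algorithm 2.**

0. Start with the iteration count $k=0$ and the update count $\ell=0$.
1. If $k\ge\kappa(\ell)$ and each of $\lambda^{(k-1)},\dots,\lambda^{(k-\kappa(\ell))}$ is negative, return $x^{(k)}$ and stop.
2. If $\ell=\overline\ell$, stop and return nothing.
3. Draw $\theta^{(k)}$ and compute $\lambda^{(k)}=f(x^{(k)},\theta^{(k)})$.
4. If $\lambda^{(k)}<0$, put $x^{(k+1)}=x^{(k)}$. Otherwise obtain $x^{(k+1)}$ by the update of Section 3 and increase $\ell$ by one.
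5. Increase $k$ by one and repeat from Step 1. □

**Theorem 3** (Oishi [8, Theorem 12]). *In the setting above, Algorithm 2 has the following properties.*

*(a) It stops after at most*

$$\overline\ell\,\kappa(\overline\ell-1)=\overline\ell\left\lceil\left(\ln\frac{\pi^2\overline\ell^{\,2}}{6\delta}\right)\Big/\ln\frac1{1-\epsilon}\right\rceil$$

*iterations.*

*(b) Whenever it stops at Step 2, no open ball of radius $r$ lies in $O_R\cap S$.*

*(c) The $P^\infty$-probability that it stops at Step 1 and returns a bad point is at most $\delta$.*

The proof is in Appendix A. Statements (a) and (b) hold for every sequence of samples. The set $S$ may be empty, and no continuity in $\theta$ is required.

**Remark 4.** The proof uses the matrix structure only through (1). It therefore applies to every real-valued $f$ that is convex in $x$ and measurable in $\theta$, with $f<0$ in place of $V\prec O$. The proofs of (a) and (c) do not use the form of the update at all. □

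**Remark 5.** The only property of the positive integer $\overline\ell$ that is needed is $\overline\ell r^2>(R-r)^2$. Hence the theorem remains true with $\overline\ell=\lfloor(R/r-1)^2\rfloor+1$. This slack can also be read off from the proof in [8]. Example 6 shows that no smaller value works in general. □

## 5. Examples

The examples concern the estimates (A)–(C) of Appendix A and play no part in the proof. In both, $V$ is scalar.

**Example 6.** Let $n=2$, let $\Theta$ be the unit circle, and let $V(x,\theta)=\theta^{\mathrm T}x-r$. Then $S=B(0,r)$. If $\|x\|\ge r$, some $\theta$ satisfies $\theta^{\mathrm T}x=r$. It rejects $x$ and gives $x^+=x-r\theta$, so that $\|x^+\|^2=\|x\|^2-r^2$.

For a positive integer $L$, a run with $\|x^{(0)}\|^2=Lr^2$ can therefore begin with $L$ consecutive updates. This has positive probability if $P$ gives positive mass to the parameter values involved. With $L$ in place of $\overline\ell$, the run stops at Step 2 and attains equality in (B). If $L\le(R/r-1)^2$, then $S\subseteq O_R$, so (b) fails for this update limit. □

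**Example 7.** Let $n=1$, $\epsilon<1/2$, and $\Theta=\{-1,0,1\}$, with mass $\epsilon$ at each of $\pm1$. Put $V(x,\pm1)=\pm x$, $V(x,0)=-1$, and $x^{(0)}=r$. The candidate alternates between $r$ and $-r$. Each of these points is rejected with probability exactly $\epsilon$, so both are bad.

With positive probability every candidate is first rejected by the last sample of its test, and then (A) is an equality. Let $s=\sum_{j=0}^{\overline\ell-1}(1-\epsilon)^{\kappa(j)}$ be the bound in (C). The probability of a bad output is

$$1-\prod_{j=0}^{\overline\ell-1}\bigl(1-(1-\epsilon)^{\kappa(j)}\bigr)\ \ge\ 1-e^{-s}\ \ge\ s-\frac{s^2}{2}.$$

Thus (C) is exact to first order in $s$. □

## 6. Conclusion

Oishi's stopping theorem follows from an examination of the first candidate and an induction on the remaining updates. The candidate with update count $\ell$ costs at most $\kappa(\ell)$ samples and at most $(1-\epsilon)^{\kappa(\ell)}$ in error probability. Its rejection reduces the squared distance to the center of any ball of solutions of radius $r$ by at least $r^2$. Adding these contributions gives the three statements.

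## A. Proof of Theorem 3

A rejection breaks the string of negative values inspected in Step 1. Algorithm 2 is therefore $\mathcal A(x^{(0)},0)$, where $\mathcal A(x,\ell)$ is the following procedure.

> If $\ell=\overline\ell$, stop without output. Otherwise draw samples one at a time. If none of the first $\kappa(\ell)$ rejects $x$, return $x$. If one does, pass to $\mathcal A(x^+,\ell+1)$ at the first rejection.

We claim that, for every $x$ and every rule for selecting subgradients, $\mathcal A(x,\ell)$ has three properties:

- **(A)** It draws at most $\sum_{j=\ell}^{\overline\ell-1}\kappa(j)$ samples.
- **(B)** If it stops without output and $B(z,r)\subseteq S$, then $\|x-z\|^2\ge(\overline\ell-\ell)r^2$.
- **(C)** It returns a bad point with probability at most $s_\ell:=\sum_{j=\ell}^{\overline\ell-1}(1-\epsilon)^{\kappa(j)}$.

All three are trivial for $\ell=\overline\ell$. Let $\ell<\overline\ell$, and assume them for $\ell+1$.

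(A) At most $\kappa(\ell)$ samples are drawn before the procedure stops or passes to $\mathcal A(x^+,\ell+1)$.

(B) Since there is no output, some $\theta$ rejects $x$, and $\mathcal A(x^+,\ell+1)$ gives no output either. By (1), $d^{\mathrm T}(x-y)>\lambda\ge0$ for every $y\in B(z,r)$. In particular $d\ne0$. Dividing by $\|d\|$ and letting $y\to z+ru$ gives

$$u^{\mathrm T}(x-z)\ \ge\ \frac{\lambda}{\|d\|}+r\ =\ t\ \ge\ r.$$

The induction hypothesis and (2) now yield

$$(\overline\ell-\ell-1)r^2\le\|x^+-z\|^2=\|x-z\|^2-2t\,u^{\mathrm T}(x-z)+t^2\le\|x-z\|^2-r^2.$$

(C) A bad output before any update requires that the fixed point $x$ be bad and survive $\kappa(\ell)$ independent samples. This has probability at most $(1-\epsilon)^{\kappa(\ell)}$.

For $1\le i\le\kappa(\ell)$, let $a_i$ be the probability that the $i$th sample is the first to reject $x$. This event and the resulting $x^+$ are determined by the first $i$ samples, of which the later samples are independent. By Fubini's theorem and the induction hypothesis, this case contributes at most $a_is_{\ell+1}$. Since $\sum_i a_i\le1$, the total is at most $(1-\epsilon)^{\kappa(\ell)}+s_{\ell+1}=s_\ell$. The induction is complete.

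Now take $x=x^{(0)}$ and $\ell=0$. Property (A) gives (a), because $\kappa$ is nondecreasing. Property (B) gives (b), because $B(z,r)\subseteq O_R$ forces

$$\|x^{(0)}-z\|^2\le(R-r)^2<R^2-r^2\le\overline\ell r^2.$$

Property (C) gives (c), because the definition of $\kappa$ and Euler's sum $\sum_{m\ge1}m^{-2}=\pi^2/6$ imply

$$s_0\le\sum_{j=0}^\infty\frac{6\delta}{\pi^2(j+1)^2}=\delta.\qquad\square$$

## References

[1] T. Alamo, R. Tempo, A. Luque, and D. R. Ramirez, "Randomized methods for design of uncertain systems: Sample complexity and sequential algorithms," arXiv:1304.0678.

[2] D. Angluin, "Queries and concept learning," *Machine Learning*, vol. 2, no. 4, pp. 319–342, 1988.

[3] H. H. Bauschke, C. Wang, X. Wang, and J. Xu, "On the finite convergence of a projected cutter method," arXiv:1405.2877.

[4] G. Calafiore and B. Polyak, "Stochastic algorithms for exact and approximate feasibility of robust LMIs," *IEEE Transactions on Automatic Control*, vol. 46, no. 11, pp. 1755–1759, 2001.

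[5] M. Chamanbaz, F. Dabbene, R. Tempo, V. Venkataramanan, and Q.-G. Wang, "Sequential randomized algorithms for convex optimization in the presence of uncertainty," arXiv:1304.2222.

[6] P. Khargonekar and A. Tikku, "Randomized algorithms for robust control analysis and synthesis have polynomial complexity," in *Proceedings of the 35th IEEE Conference on Decision and Control*, Kobe, Japan, 1996, pp. 3470–3475.

[7] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proceedings of the Symposium on the Mathematical Theory of Automata*, vol. 12, 1962, pp. 615–622.

[8] Y. Oishi, "Polynomial-time algorithms for probabilistic solutions of parameter-dependent linear matrix inequalities," *Technical Report METR 2004-23*, The University of Tokyo, 2004.

[9] B. T. Polyak, "Random algorithms for solving convex inequalities," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, D. Butnariu, Y. Censor, and S. Reich, Eds. Amsterdam: Elsevier, 2001, pp. 409–422.

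[10] B. T. Polyak and R. Tempo, "Probabilistic robust design with linear quadratic regulators," *Systems & Control Letters*, vol. 43, pp. 343–353, 2001.

[11] R. Tempo, E. W. Bai, and F. Dabbene, "Probabilistic robustness analysis: explicit bounds for the minimum number of samples," *Systems & Control Letters*, vol. 30, no. 5, pp. 237–242, 1997.
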